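\documentclass[10pt,a4paper]{article}
\usepackage{charter, amsmath, amsthm, amssymb}
\usepackage[lmargin=30mm,rmargin=30mm,tmargin=25mm,bmargin=25mm]{geometry}
\renewcommand{\baselinestretch}{1.10}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\csum}{\mathrm{sum}}
\newcommand{\ds}{\displaystyle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimum Entropy Coloring of Interval, Chordal, and Perfect Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We show that minimum entropy coloring is NP-hard on unweighted interval graphs, which answers a question of Cardinal, Fiorini, and Joret. We then approximate the problem within any additive error $\epsilon>0$ on weighted chordal graphs, and within $1.37$ bits on weighted perfect graphs. The previous bounds were $1$ bit for unweighted interval graphs and $\log e\approx 1.4427$ bits for chordal and perfect graphs.
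\end{abstract}

\section{Introduction}

Interval graphs, chordal graphs, and perfect graphs form a chain of classes on which the chromatic number can be computed in polynomial time. Much less is understood when a coloring is charged, instead of its number of colors, the information carried by the color of a random vertex. If color $i$ has probability $p_i$, this is the entropy
$$
\sum_i p_i\log\frac1{p_i}.
$$
We write $\log$ for the binary logarithm, which gives entropies in bits. The calculations use the natural logarithm, which gives them in nats; one nat is $\log e$ bits.\medskip

Cardinal, Fiorini, and Joret~\cite{CFJ12} proved that minimizing this entropy is NP-hard on unweighted chordal graphs, and left the case of unweighted interval graphs open. They also gave algorithms with an additive error of $1$ bit on unweighted interval graphs and of $\log e$ bits on perfect graphs. We improve all three results.
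\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & in \cite{CFJ12} & here\\
\hline
NP-hardness without weights & chordal graphs & interval graphs (Theorem~\ref{thm:hard})\\
error on interval graphs & $1$ bit (unweighted) & any $\epsilon>0$ (Theorem~\ref{thm:chordal})\\
error on chordal graphs & $\log e$ bits & any $\epsilon>0$ (Theorem~\ref{thm:chordal})\\
error on perfect graphs & $\log e$ bits & $1.37$ bits (Theorem~\ref{thm:perfect})\\
\hline
\end{tabular}
\end{center}
Our algorithms are deterministic and allow vertex weights. The scheme for chordal graphs is efficient, in the sense that the exponent of its running time does not depend on $\epsilon$. Unless $P=NP$, it can neither be made fully polynomial nor be extended to perfect graphs. It rests on a property of the greedy algorithm that holds for every set cover instance (Theorem~\ref{thm:split}), so we begin there.

\section{Minimum Entropy Set Cover}

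Halperin and Karp~\cite{HK05} introduced the minimum entropy set cover problem. We need a weighted version. Closing the given collection under taking subsets does not change the optimum, and leads to the following formulation.
\begin{description}
\item[\sc instance:] A finite set $V$, positive rational weights $w(v)$ of total $1$, and a family $\mathcal F$ of subsets of $V$ that covers $V$ and is closed under taking subsets
\item[\sc solution:] A partition $\phi$ of $V$ into members of $\mathcal F$, called its classes
\item[\sc objective:] Minimize $\cost(\phi):=\sum_{S\in\phi}w(S)\ln(1/w(S))$, where $w(S):=\sum_{v\in S}w(v)$
\end{description}
The same formula, with no rescaling of the weights, defines the cost of a partition of a subset $X\subseteq V$ into members of $\mathcal F$. Let $\OPT(X)$ be the least such cost, and let $\OPT:=\OPT(V)$. We write $t_+:=\max\{t,0\}$ and $h(t):=-t\ln t-(1-t)\ln(1-t)$, with $0\ln0:=0$.

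\paragraph{Results.}

The greedy algorithm repeatedly removes a heaviest member of $\mathcal F$ from the remaining elements. Its error is at most one nat, and no polynomial-time algorithm achieves a smaller constant on all instances unless $P=NP$~\cite{CFJ08a}. We show that, although the greedy classes themselves may be poor, the union of the first few of them splits the instance into two independent subproblems at almost no loss.

Let $a(v):=\ln(1/w(S))$, where $S$ is the greedy class containing $v$. For $\theta\ge0$ put
$$
A_\theta:=\{v: a(v)\le\theta\},\qquad B_\theta:=V\setminus A_\theta .
$$
The greedy classes have nonincreasing weights. Hence $A_\theta$ is the union of the first $t$ of them for some $t\le e^\theta$, and every member of $\mathcal F$ contained in $B_\theta$ weighs less than $e^{-\theta}$.

\begin{theorem}
\label{thm:split}
For all $\theta_0\ge0$ and $L\ge4$ there is a $\theta\in[\theta_0,\theta_0+L]$ such that
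$$
\OPT(A_\theta)+\OPT(B_\theta)\le\OPT+h(2/L).
$$
\end{theorem}

\paragraph{Splitting an Instance with the Greedy Algorithm.}

Fix an optimal partition, and define $b(v)$ from it as $a(v)$ was defined from the greedy one. We view $a$ and $b$ as random variables by drawing $v$ according to $w$. The first half of the next lemma comes from the observation behind the analysis in~\cite{CFJ08a}.

\begin{lemma}
\label{lem:close}
We have $E[(a-b)_+]\le1$ and $E[|a-b|]\le2$.
\end{lemma}
\begin{proof}
Let $S$ be an optimal class, let $u\ge0$, and let $S':=\{v\in S:a(v)>b(v)+u\}$. If $S'$ is nonempty, consider the first greedy class that meets it, say in $v$. All of $S'$ was available at that step, so
$$
w(S')\le e^{-a(v)}\le e^{-u}w(S).
$$
Summing over $S$ gives $P[a-b>u]\le e^{-u}$, and integrating over $u$ gives the first bound. Next, $E[a]$ is the greedy cost and $E[b]=\OPT$. Thus $E[a-b]\ge0$, which means that $E[(b-a)_+]\le E[(a-b)_+]\le1$.
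\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $Y_\theta$ and $Y'_\theta$ be the indicators of the events $a\le\theta$ and $b\le\theta$. Then
$$
\int_{\theta_0}^{\theta_0+L}P[Y_\theta\ne Y'_\theta]\,d\theta\le E[|a-b|]\le2 ,
$$
so some $\theta$ in this range has $P[Y_\theta\ne Y'_\theta]\le2/L\le1/2$. Let $C$ be the optimal class of the random element, and let $H$ denote entropy in nats. Intersecting every optimal class with $A_\theta$ and with $B_\theta$ gives partitions of these two sets, of total cost $H(C,Y_\theta)=\OPT+H(Y_\theta\mid C)$. Since $Y'_\theta$ is a function of $C$,
$$
H(Y_\theta\mid C)=H(Y_\theta\oplus Y'_\theta\mid C)\le H(Y_\theta\oplus Y'_\theta)\le h(2/L),
$$
as required.
\end{proof}

\section{Minimum Entropy Coloring}

From now on, $\mathcal F$ is the family of independent sets of a graph.
\begin{description}
\item[\sc instance:] A graph $G$ with vertex set $V$, and positive rational weights $w(v)$ of total $1$
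\item[\sc solution:] A proper coloring $\phi$ of $G$, identified with its partition into color classes
\item[\sc objective:] Minimize $\cost(\phi)$
\end{description}
We let $n:=|V|$, and call the instance unweighted if all weights equal $1/n$. Vertices of weight zero could be allowed, since they can receive private colors for free.

\paragraph{Results.}

The optimum is the chromatic entropy of Alon and Orlitsky~\cite{AO96}, who used it to bound the rate of zero-error codes with side information. Computing it is strongly NP-hard on weighted interval graphs, and on general graphs it is NP-hard to achieve an error of $(1-\epsilon)\log n$~\cite{CFJ08c}. The three results that we improve are Theorem~7, Theorem~9, and Corollary~1 of~\cite{CFJ12}. Fukunaga, Halld\'orsson, and Nagamochi~\cite{FHN08} obtained multiplicative guarantees for general concave costs on perfect graphs. Bonchi\c{s} and Istrate~\cite{BI12} improved on $\log e$ when a vertex lies in fewer than $e$ maximal independent sets on average. We know of no earlier improvement of the additive bounds of~\cite{CFJ12} for any of the three classes as a whole.

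We rely on the following known facts.
\begin{enumerate}
\item[(F1)] In a perfect graph, a heaviest independent set, a heaviest clique, and a coloring with as many colors as the clique number can be found in polynomial time. Moreover, suppose that a rational vector $x\ge0$ has sum at most $k$ on every clique. Then one can find in polynomial time a decomposition $x=\sum_Sz_S\mathbf 1^S$ into characteristic vectors of nonempty independent sets, with $z\ge0$ and $\sum_Sz_S\le k$~\cite[Chapters 6 and 9]{GLS88}.
\item[(F2)] Chordal graphs are perfect. In a chordal graph one can find in polynomial time a tree decomposition whose bags are cliques, and a vertex order in which the earlier neighbors of each vertex form a clique~\cite{Go80}.
\item[(F3)] Let $\csum(G)$ be the minimum of $\sum_v\phi(v)$ over all proper colorings $\phi$ of $G$ with positive integers. Finding a coloring that attains it is NP-hard on interval graphs~\cite{Sz99,Ma05}. For some $\epsilon_0>0$, approximating it within a factor $1+\epsilon_0$ is NP-hard on bipartite graphs~\cite{BK98}.
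\end{enumerate}

\paragraph{Hardness for Unweighted Interval Graphs.}

The reduction of~\cite{CFJ12} attaches cliques to the vertices of an interval graph, and the result need not be an interval graph. We add cliques as separate components instead. They make the color classes so large that the entropy becomes almost linear in the colors of the original vertices. As in~\cite{CFJ12}, class sizes are compared by majorization.

\begin{theorem}
\label{thm:hard}
Minimum entropy coloring is NP-hard on unweighted interval graphs, even if an additive error of $1/N^2$ bits is allowed on graphs with $N$ vertices. On unweighted perfect graphs, it is NP-hard to approximate within some constant additive error.
\end{theorem}

We first describe the construction. Let $k\ge2$, and let $G$ be a $k$-colorable graph on $n$ vertices. Write $\csum_k(G)$ for the least color sum of a proper coloring with colors in $\{1,\dots,k\}$. For an integer $M\ge4n$, put
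$$
p_i:=\lceil M(1-1/k)^i\rceil\quad(1\le i\le k),\qquad p_i:=0\quad(i>k).
$$
Let $G'$ be the disjoint union of $G$ and, for each $i\le k$, of $p_i-p_{i+1}$ cliques of size $i$. Exactly $p_i$ of the added cliques have size at least $i$. Thus $G'$ has $N=n+\sum_ip_i$ vertices, and $M/2\le N\le2kM$.

\begin{lemma}
\label{lem:pad}
Let $\psi$ be a coloring of the unweighted graph $G'$ whose entropy is within $\gamma$ nats of the minimum. Let $\phi$ be its restriction to $G$, with the classes renumbered $1,2,\dots$ by nonincreasing size. Then
$$
\sum_{v\in V(G)}\min\{\phi(v),k\}\le\csum_k(G)+k\gamma N+\frac{8kn^2}M .
$$
\end{lemma}
\begin{proof}
Put $f(t):=t\ln t$ and $F(s):=\sum_if(s_i)$. A coloring of $G'$ with class sizes $s=(s_i)$ has entropy $\ln N-F(s)/N$. Let $r=(r_i)$ be the class sizes of $\phi$, and let $r^*$ be those of a coloring attaining $\csum_k(G)$.

Any $t$ classes of $\psi$ contain at most $r_1+\dots+r_t$ vertices of $G$. They contain at most $t$ vertices of each added clique, and hence at most $p_1+\dots+p_t$ added vertices. So $p+r$ majorizes the class sizes $s$ of $\psi$, and $F(s)\le F(p+r)$ because $f$ is convex~\cite{HLP}. On the other hand, giving the colors $1,\dots,i$ to each added clique of size $i$ yields a coloring of $G'$ with class sizes $p+r^*$. Therefore
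\begin{equation}
\label{eq:F}
F(p+r)\ge F(p+r^*)-\gamma N .
\end{equation}

Let $\kappa:=-\ln(1-1/k)\ge1/k$. For $i\le k$ we have $Me^{-\kappa i}\ge M/4\ge n$, so every $\xi\in[p_i,p_i+n]$ satisfies $Me^{-\kappa i}\le\xi\le Me^{-\kappa i}(1+8n/M)$. Since $f'(\xi)=1+\ln\xi$, it follows that for $0\le t\le n$,
$$
t(1+\ln M-\kappa i)\le f(p_i+t)-f(p_i)\le t(1+\ln M-\kappa i+8n/M).
$$
For $i>k$ we use $f(t)\le t\ln n\le t(1+\ln M-\kappa k)$. Summing over $i$,
\begin{align*}
F(p+r)-F(p)&\le n(1+\ln M)-\kappa\sum_v\min\{\phi(v),k\}+8n^2/M,\\
F(p+r^*)-F(p)&\ge n(1+\ln M)-\kappa\,\csum_k(G).
\end{align*}
Substitute these bounds in~\eqref{eq:F} and divide by $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $G$ be an interval graph with $n\ge2$ vertices, and take $k:=n$ and $M:=32n^3$. Then $G'$ is an interval graph with $N=O(n^4)$ vertices, and $\csum_k(G)=\csum(G)$. An error of $1/N^2$ bits is less than $\gamma:=1/N^2$ nats. The coloring $\phi$ of Lemma~\ref{lem:pad} uses at most $n$ colors, so its color sum is at most
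$$
\csum(G)+n/N+1/4<\csum(G)+1 .
$$
Hence $\phi$ attains $\csum(G)$, and (F3) gives the first statement.

Now let $G$ be bipartite, let $k\ge3$ be a constant, and take $M:=8k^2n$ and $\gamma:=1/(16k^5)$. The graph $G'$ is perfect. In a coloring attaining $\csum(G)$, the vertices of color at least $k-1$ can be recolored with $k-1$ and $k$. This shows that $\csum_k(G)\le\frac k{k-1}\csum(G)$. Similarly, we recolor the vertices with $\phi(v)\ge k$ using $k$ and $k+1$. The two error terms in Lemma~\ref{lem:pad} are each at most $n/k\le\csum(G)/k$, so the resulting color sum is at most
$$
\frac{k+1}k\left(\frac k{k-1}+\frac2k\right)\csum(G).
$$
For large $k$ the factor is below $1+\epsilon_0$, and (F3) gives the second statement.
\end{proof}

\paragraph{A Linear Programming Bound.}

We turn to algorithms. All of them are analyzed with the following form of Gibbs' inequality.

\begin{lemma}
\label{lem:gibbs}
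Let $\phi$ be a coloring of $G[X]$, and let a number $q_i>0$ be given for each available color $i$. Then
\begin{equation}
\label{eq:gibbs}
\cost(\phi)\le\sum_{v\in X}w(v)\ln\frac1{q_{\phi(v)}}+\sum_iq_i-w(X).
\end{equation}
\end{lemma}
\begin{proof}
A nonempty class $S$ of color $i$ satisfies $w(S)\ln(q_i/w(S))\le q_i-w(S)$. Add up these inequalities; unused colors only increase the right-hand side.
\end{proof}

Fix $\eta\le1/2$ such that $1/\eta$ is a positive integer, and set
$$
\rho:=1-\eta,\qquad\lambda:=\ln(1/\rho),\qquad\text{so that}\quad\eta\le\lambda\le\eta(1+\eta).
$$
Let $X\subseteq V$ be nonempty, and let $\delta\le1$ be an upper bound on the weight of every independent set of $G[X]$. Let $j_0$ and $J$ be the least nonnegative integers with $\rho^{j_0}\le\delta$ and $\rho^J\le\eta\min_vw(v)$. We call $j_0,\dots,J$ the \emph{levels}. Level $j$ stands for the classes of weight about $\rho^j$, and $k_j$ stands for their number:
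\begin{equation}
\label{lp}
\begin{array}{rl@{\qquad}l}
\min&\ds\lambda\sum_{v\in X}\sum_jw(v)\,j\,x_{vj}\\[3ex]
\textrm{s.t.}&\ds\sum_jx_{vj}=1&\forall v\in X\\[3ex]
&\ds\sum_{v\in C}x_{vj}\le k_j&\forall j,\ \forall\text{ cliques }C\text{ of }G[X]\\[3ex]
&\ds\sum_j\rho^jk_j\le w(X),\qquad x,k\ge0.
\end{array}
\end{equation}
Denote the optimal value by $\LP$.

\begin{lemma}
\label{lem:lp}
We have $\LP\le\OPT(X)+\lambda$. If $G$ is perfect, an optimal solution of~\eqref{lp} can be found in time polynomial in the input size and $1/\eta$.
\end{lemma}
\begin{proof}
Place each class $S$ of an optimal coloring of $G[X]$, with its vertices, at the least $j\ge0$ such that $\rho^j\le w(S)$. This $j$ is a level, and $\lambda j\le\ln(1/w(S))+\lambda$. Letting $k_j$ count the classes at level $j$ gives a feasible solution of value at most $\OPT(X)+\lambda$.

Apart from the factor $\lambda$ in the objective, the coefficients are rationals of polynomial size, and there are polynomially many variables. The clique constraints can be separated by (F1), so the ellipsoid method applies~\cite{GLS88}.
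\end{proof}

The algorithms below compare expressions that contain logarithms. Evaluating these to polynomially many bits causes an exponentially small additional error. The final estimates leave room for it, and we do not mention it again.

\paragraph{Coloring Chordal Graphs.}

Theorem~\ref{thm:split} cuts a chordal graph into a part with bounded chromatic number and a part with only light independent sets. We treat the first by dynamic programming and the second by rounding~\eqref{lp}. Let $L\ge4$ be the least integer with $h(2/L)\le\eta$, and let $T:=\lceil\eta^{-5}e^L\rceil$.

{\tt
\begin{enumerate}
\item compute the greedy classes $S_1,\dots,S_\ell$
\item for $t=0$ to $\min\{T,\ell\}$
\begin{enumerate}
\item let $A:=S_1\cup\dots\cup S_t$ and $B:=V\setminus A$
\item if $t=\ell$ or $w(S_{t+1})\le\eta^5$, color $A$ by Lemma~\ref{lem:head} and $B$ by Lemma~\ref{lem:tail}, with disjoint sets of colors
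\end{enumerate}
\item return the cheapest coloring found
\end{enumerate}
}

The first lemma reduces the problem to coloring with a fixed cost per color, which is well known to be tractable for bounded treewidth (see Jansen~\cite{Ja97}).

\begin{lemma}
\label{lem:head}
Suppose that $G[A]$ is chordal and $T$-colorable, and let $K:=T/\eta+T$. A coloring of $G[A]$ of cost at most $\OPT(A)+2\eta$ can be found in time $2^{O(K\log K)}$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
An optimal coloring of $G[A]$ has at most $T/\eta$ classes of weight at least $\eta/T$. Suppose there are other classes, of total weight $r$. They cost at least $r\ln(T/\eta)$. Recolor their vertices with $T$ new colors. By concavity the new classes cost at most $r\ln(T/r)$, so the cost rises by at most $r\ln(\eta/r)\le\eta$. Hence some coloring with colors in $\{1,\dots,K\}$ costs at most $\OPT(A)+\eta$.

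Round the weight of its $i$th class up to a positive multiple $q_i\le1$ of $\eta/K$. Then $\sum_iq_i\le w(A)+\eta$, so the right-hand side of~\eqref{eq:gibbs} is at most $\OPT(A)+2\eta$. It therefore suffices to minimize that right-hand side over the $(K/\eta)^K$ possible vectors $q$ and over all $K$-colorings. For a fixed $q$, giving color $i$ to $v$ has the fixed cost $w(v)\ln(1/q_i)$. By (F2), $G[A]$ has a tree decomposition with bags of size at most $T$, and dynamic programming with at most $K^T$ states per bag finds the minimum.
\end{proof}

DeHaan and Friggstad~\cite{DF24} approximate maximum $k$-colorable subgraphs of chordal graphs by dynamic programming when $k$ is small. When $k$ is large, they round independently along the order of (F2) and apply a second moment bound. We use their rounding idea on all levels at once. They can discard a vertex that does not fit, whereas we must color it; we give it a color with an exponentially decaying value of $q$.

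\begin{lemma}
\label{lem:tail}
Suppose that $G[B]$ is chordal and that its independent sets weigh at most $\eta^5$. A coloring of $G[B]$ of cost at most $\OPT(B)+5\eta$ can be found in time polynomial in the input size and $1/\eta$.
\end{lemma}
\begin{proof}
We may assume that $B\ne\emptyset$. Solve~\eqref{lp} with $X=B$ and $\delta=\eta^5$, and order $B$ as in (F2). Each vertex $v$ independently picks a level $j(v)$, taking $j$ with probability $x_{vj}$. Scan the vertices in order, and give $v$ the color $(j(v),i)$, where $i\ge0$ is the least integer for which no earlier neighbor has this color. The coloring is proper. Moreover $i\le Z_v$, where $Z_v$ is the number of earlier neighbors of $v$ at level $j(v)$.

Define
$$
\sigma_j:=\eta k_j+\eta^{-3}\ \ge\ \frac{2\sqrt{k_j}}\eta,\qquad
q_{(j,i)}:=\rho^j\exp\left(-\frac{(i-k_j)_+}{\sigma_j}\right).
$$
Comparison with an integral gives $\sum_{i\ge0}q_{(j,i)}\le\rho^j(1+k_j+\sigma_j)$. Since $\sum_{j\ge j_0}\rho^j\le\delta/\eta=\eta^4$,
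$$
\sum_{j,i}q_{(j,i)}\le(1+\eta)w(B)+(1+\eta^{-3})\eta^4\le w(B)+3\eta .
$$
By Lemma~\ref{lem:gibbs}, the coloring costs at most $\Phi+3\eta$, where
$$
\Phi:=\sum_{v\in B}w(v)\left(\lambda j(v)+\frac{(Z_v-k_{j(v)})_+}{\sigma_{j(v)}}\right).
$$

Condition on $j(v)=j$. The earlier neighbors of $v$ form a clique, so $Z_v$ is a sum of independent Bernoulli variables with mean, and hence variance, at most $k_j$. Under this conditioning,
$$
E[(Z_v-k_j)_+]\le E\big[|Z_v-E[Z_v]|\big]\le\sqrt{k_j}\le\eta\sigma_j/2 .
$$
Consequently $E[\Phi]\le\LP+\eta/2\le\OPT(B)+2\eta$, using Lemma~\ref{lem:lp} and $\lambda\le3\eta/2$.

The law of a sum of independent Bernoulli variables can be computed by repeated convolution. Thus the expectation of $\Phi$ can be computed in polynomial time after any of the levels have been fixed. The method of conditional expectations then finds levels with $\Phi\le\OPT(B)+2\eta$.
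\end{proof}

\begin{theorem}
\label{thm:chordal}
For every $\epsilon\in(0,1/2]$, minimum entropy coloring of weighted chordal graphs can be approximated within an additive error of $\epsilon$ bits. The algorithm is deterministic, and its running time is $2^{2^{O(\epsilon^{-1}\log\epsilon^{-1})}}$ times a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
Take $1/\eta:=\lceil12/\epsilon\rceil$, and apply Theorem~\ref{thm:split} with $\theta_0:=5\ln(1/\eta)$. The resulting set $A_\theta$ is the union of the first $t\le T$ greedy classes, and the independent sets of $G[B_\theta]$ weigh at most $\eta^5$. So the algorithm tries this split. By Lemmas~\ref{lem:head} and~\ref{lem:tail}, it obtains a coloring of cost at most
$$
\OPT(A_\theta)+\OPT(B_\theta)+7\eta\le\OPT+8\eta ,
$$
and $8\eta\log e<11.6\,\eta<\epsilon$. The time bound follows from $L=O(\eta^{-1}\log\eta^{-1})$.
\end{proof}

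An additive guarantee says little when the optimum is close to zero. In that range, however, the greedy coloring is already nearly optimal.

\begin{corollary}
For every $\epsilon\in(0,1/2]$, minimum entropy coloring of weighted chordal graphs can be approximated within a factor $1+\epsilon$, in time a function of $\epsilon$ times a fixed polynomial in the input size.
\end{corollary}
\begin{proof}
Let $S^*$ be a heaviest class of the optimal coloring that defines $b$, and let $\beta:=1-w(S^*)$. We may assume that $\beta>0$. Then $\OPT\ge\ln(1/(1-\beta))\ge\beta$ and $\OPT\ge\beta\ln(1/\beta)$.

Let $S_1$ be the first greedy class and $R:=V\setminus S_1$, so that $w(R)\le\beta$. The class $S_1$ costs at most $1-w(S_1)\le\beta$. By Lemma~\ref{lem:close}, applied to $R$ with rescaled weights, the other greedy classes cost at most $\OPT(R)+\beta$. Put $s:=w(S^*\setminus S_1)\le w(S_1\setminus S^*)$. Apply Lemma~\ref{lem:gibbs} to $R\setminus S^*$, taking as $q$ the weights of the optimal classes other than $S^*$, and add $R\cap S^*$ as one more class. This gives
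$$
\OPT(R)\le\sum_{v\in R\setminus S^*}w(v)b(v)+\beta+s\ln\frac1s .
$$
Moreover, $s\ln(1/s)\le s\ln(1/\beta)+\beta\le\sum_{v\in S_1\setminus S^*}w(v)b(v)+\beta$. Altogether the greedy coloring costs at most $\OPT+4\beta$.

If $\beta\le e^{-4/\epsilon}$, this is at most $(1+\epsilon)\OPT$. Otherwise $\OPT\ge e^{-4/\epsilon}$, and Theorem~\ref{thm:chordal} with error $\epsilon e^{-4/\epsilon}$ suffices. We run both algorithms and keep the better coloring.
\end{proof}

\paragraph{Coloring Perfect Graphs.}

On perfect graphs the error of the greedy algorithm can approach $\log e$ bits. Indeed, the tight orientation instances of~\cite[Figure 1]{CFJ08b} are bipartite graphs, and partitioning their edges into stars amounts to coloring the complements of their line graphs, which are perfect. To do better, we round~\eqref{lp} in two ways. One works well if the vertices are concentrated on nearby levels, and the other if they are spread out.

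Let $G$ be perfect, and let $(x,k)$ be an optimal solution of~\eqref{lp} for $X=V$ and $\delta=1$, so that $j_0=0$. Set $x_{vj}:=0$ and $k_j:=0$ for $j>J$, and define
$$
y_{vj}:=\sum_{i\le j}x_{vi},\qquad\bar k_j:=\sum_{i\le j}k_i,\qquad
Q_v(\alpha):=\min\{\lambda j:y_{vj}\ge\alpha\}\quad(0<\alpha\le1).
$$
If $\alpha$ is uniform in $(0,1]$, then $Q_v(\alpha)=\lambda j$ with probability $x_{vj}$. Summing geometric series gives
\begin{equation}
\label{eq:budget}
\eta\sum_{j\ge0}\rho^j\bar k_j=\sum_i\rho^ik_i\le1 .
\end{equation}
The function $Q_v$ is nondecreasing. We may therefore write its averages over $(0,1/2]$ and $(1/2,1]$ as $\mu_v-d_v$ and $\mu_v+d_v$, with $d_v\ge0$. Then $\LP=\sum_vw(v)\mu_v$, and we measure the spread of the solution by
$$
d:=\sum_vw(v)d_v .
$$

The first rounding uses quantiles and geometric groups with a random offset. These are familiar tools in scheduling and sum coloring; see Halld\'orsson, Kortsarz, and Shachnai~\cite{HKS03} and, for perfect graphs, Gandhi {\em et al.}~\cite{GHKS05}.

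\begin{lemma}
\label{lem:threshold}
For fixed $\eta$, a coloring of cost at most $\LP+d+2-2\ln2+\eta$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $m:=\lceil2/\lambda\rceil$. Draw $\alpha\in(1/2,1]$ and $r\in\{0,\dots,m-1\}$ uniformly and independently. Let $j(v)$ be the least integer $j\equiv r\pmod m$ with $\lambda j\ge Q_v(\alpha)$, and let $V_j:=\{v:j(v)=j\}$. Every clique $C\subseteq V_j$ satisfies
$$
\alpha|C|\le\sum_{v\in C}y_{vj}\le\bar k_j .
$$
By (F1) we can color $G[V_j]$ with at most $\bar k_j/\alpha$ colors. Use disjoint sets of colors for different $j$, and set $q:=m\eta\alpha\rho^j$ for each color used on $V_j$.

A given $j$ is congruent to $r$ with probability $1/m$. By~\eqref{eq:budget}, the expected sum of all values $q$ is thus at most $1$. Also,
$$
E[\lambda j(v)]=\mu_v+d_v+\lambda(m-1)/2\le\mu_v+d_v+1 .
$$
Finally $m\eta\ge2/(1+\eta)$, so
$$
E[-\ln(m\eta\alpha)]\le\eta-E[\ln(2\alpha)]=\eta+1-2\ln2 .
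$$
Lemma~\ref{lem:gibbs} now gives the stated bound in expectation. Every possible partition $(V_j)$ arises with $\alpha$ equal to one of the numbers $y_{vj}$, so we can try them all.
\end{proof}

The second rounding samples independent sets, and lets a set that appears at one level be sampled at all later levels. Spreading a fractional solution forward in this way is an idea from min sum covering problems~\cite{FLT04,BBFT21}. What we need from it is the gain when $d>0$.

\begin{lemma}
\label{lem:sample}
For fixed $\eta$, a coloring of cost at most $\LP+2-d-e^{-d}+3\eta$ can be found in polynomial time.
\end{lemma}
\begin{proof}
For each level $i$, use (F1) to write $(x_{vi})_{v\in V}=\sum_Sz_{Si}\mathbf1^S$ with $\sum_Sz_{Si}\le k_i$. For each of the polynomially many sets $S$ that occur, and each $0\le j<J$, select the pair $(S,j)$ independently with probability $\eta\sum_{i\le j}z_{Si}$. This number is at most $\eta y_{vj}\le\eta$ for any $v\in S$. In addition, select $(\{v\},J)$ for every vertex $v$.

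The selected pairs are the colors. Each vertex $v$ takes a selected pair $(S,j)$ with $v\in S$ and with $j=:j(v)$ as small as possible. The coloring is proper. By Lemma~\ref{lem:gibbs} with $q_{(S,j)}:=\rho^j$, its cost is at most
$$
\Psi:=\sum_vw(v)\lambda j(v)+\sum_{(S,j)\text{ selected}}\rho^j-1 .
$$
By~\eqref{eq:budget} and $n\rho^J\le\eta$, the second sum has expectation at most $1+\eta$.

Put $c:=\eta/\lambda\in[1/(1+\eta),1]$. For $0\le t<\lambda J$ and $j:=\lfloor t/\lambda\rfloor$, independence gives
\begin{align*}
P[\lambda j(v)>t]&\le\exp\Big(-\eta\sum_{i\le j}y_{vi}\Big)
=\exp\Big(-\eta\sum_ix_{vi}(j+1-i)_+\Big)\\
&\le\exp\Big(-c\int_0^1(t-Q_v(\alpha))_+\,d\alpha\Big).
\end{align*}
The final bound also holds for $t<0$, where it equals $1$, and for $t\ge\lambda J$, where the probability is $0$. Jensen's inequality on each half of $(0,1]$ shows that the integral is at least
$$
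\tfrac12(t-\mu_v+d_v)_++\tfrac12(t-\mu_v-d_v)_+ .
$$
Integrating over $t\ge\mu_v-d_v$, we obtain
\begin{align*}
E[\lambda j(v)]&\le\mu_v-d_v+\int_0^{2d_v}e^{-cu/2}\,du+\int_{d_v}^\infty e^{-cu}\,du\\
&=\mu_v-d_v+\frac{2-e^{-cd_v}}c\ \le\ \mu_v+2-d_v-e^{-d_v}+2\eta .
\end{align*}
The function $u\mapsto2-u-e^{-u}$ is concave. Averaging over $v$ therefore yields $E[\Psi]\le\LP+2-d-e^{-d}+3\eta$.

After any of the selections have been decided, each probability $P[j(v)>j]$ is still an explicit product. Hence the conditional expectations of $\Psi$ can be computed in polynomial time, and the selections can be made deterministically.
\end{proof}

\begin{theorem}
\label{thm:perfect}
Minimum entropy coloring of weighted perfect graphs can be approximated within an additive error of $1.37$ bits, in deterministic polynomial time.
\end{theorem}
\begin{proof}
Take $\eta:=10^{-5}$, and return the cheaper of the colorings from Lemmas~\ref{lem:threshold} and~\ref{lem:sample}. By Lemma~\ref{lem:lp}, its error in nats is at most
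$$
\min\{d+2-2\ln2,\ 2-d-e^{-d}\}+5\eta .
$$
For $d\ge0$ the first expression is increasing and the second is decreasing. At $d=0.3358$ both are below $0.94951$, because $2-2\ln2<0.61371$ and $e^{-0.3358}>0.7147$. So the error is below $0.94956$ nats, whereas $1.37\ln2>0.9496$.
\end{proof}

Two questions remain. The best additive error achievable on perfect graphs is positive unless $P=NP$, and is smaller than $\log e$, but we do not know its value. We also do not know whether the dependence on $\epsilon$ in Theorem~\ref{thm:chordal} can be made singly exponential.

\end{document}
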